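# Starvation of the Feasible Incumbent in Filter-Based Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The filter-based evolutionary algorithm (FEA) of Clevenger, Ferguson and Hart has a limit point with certain optimality properties. We determine when stationarity can be guaranteed for its best feasible points, assuming a fixed pattern, fixed expansion and contraction factors, and independent uniform mutations. In dimension at least two, one explicit inequality on the number of offspring is necessary and sufficient. When it fails, there is a convex problem on which, from suitable starting populations, the best feasible point converges to a nonstationary interior point with probability arbitrarily close to one. For symmetric patterns and an explicit range of parameters the probability is one. With ordinary expansion factors the cause is the algorithm's memory of past mutations: if this memory is erased whenever the step length changes, one offspring suffices. Without expansion no number $P$ of offspring suffices. In that case we show that $\exp((\Gamma-o(1))P^2)$ correct digits are obtained with high probability on smooth problems with a gradient growth condition and inactive constraints. The explicit constant $\Gamma$ is optimal for symmetric patterns and integer contraction ratios.

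**Keywords**

Constrained optimization, evolutionary pattern search, premature convergence, step length control

## 1 Introduction

Evolutionary algorithms (EAs) for constrained optimization often retain infeasible points, because these can guide the search along a constraint boundary. Clevenger, Ferguson and Hart (2005) gave a convergence theory for one such method, the filter-based EA (FEA). It addresses the problem

$$\min_{x\in\mathbf R^n} f(x)\quad\text{s.t.}\quad C(x)\le 0,$$

where we take $f$ and $C=(C_1,\dots,C_m)^T$ to be continuous and count finite bounds on the variables among the constraints.

An FEA keeps two incumbents, the best feasible point $x_t$ and the least infeasible point $y_t$. They share a step length, which is contracted only after every mutation of one of them has been tried without success. This safeguard comes from evolutionary pattern search (Hart, 2001). It makes the theory valid for any number of offspring, with or without step expansion.

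That theory concerns some subsequence of $x_0,y_0,x_1,y_1,\dots$, whereas a user is interested in $x_t$. One would like to know at least that $x_t$ does not converge to an interior point with a nonzero gradient. We determine exactly when the theory can be extended this far.

Suppose that the population has at most $\mu$ points, that the fixed pattern has $q$ directions, and that $P$ mutations are drawn independently and uniformly in each iteration. Let the expansion and contraction factors be $\tau^a$ and $\tau^{-b}$. Let $\kappa$ be the least number of pattern directions in an open halfspace through the origin. For $n\ge2$, we prove that the extension holds if and only if

$$\Big(1-\frac{\kappa}{\mu q}\Big)^P\le\frac{a}{a+b}.\tag{1}$$

Condition (1) would also suffice if the step were contracted after every unsuccessful iteration. In the worst case, therefore, the safeguard does not save the feasible incumbent a single offspring. For example, take two individuals, the coordinate directions and $a=b$. Then about $2.77n$ offspring are needed. For $3\le P\le 2n$, there are a convex problem and starting populations from which the FEA fails with probability one.

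Section 2 defines the algorithm and a test problem, and reviews related work. Section 3 proves that (1) is sufficient. It also shows that, when $b\le aq$, an FEA with a shorter memory needs no condition on $P$. Section 4 proves that (1) is necessary. Section 5 gives the example of failure with probability one, and determines the accuracy attainable without expansion.

## 2 Algorithmic Formulation

Let $h(x)=\sum_i\max[0,C_i(x)]^2$. A point *dominates* another if it is no worse in both $f$ and $h$ and better in one of them.

### 2.1 The FEA and a Variant

Let $D$ be a positive spanning set of $q$ distinct nonzero rational vectors. Let $\tau>1$ be rational, and let $a\ge0$, $b\ge1$, $\mu\ge2$ and $P\ge1$ be integers. A *mutation* in iteration $t$ is a pair $(w,d)$, where $w$ belongs to the population $W_t$ and $d\in D$. Its offspring is $w+\Delta_td$.

A mutation is *improving* if its offspring is feasible and has a smaller value of $f$ than $x_t$, or is infeasible and has a lexicographically smaller value of $(h,f)$ than $y_t$. Incumbents are replaced only by strictly better points.

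**Definition 1.** *A point $z$ is* locally optimal *in iteration $t$ if every point $z+\Delta_td$, $d\in D$, has been generated by the end of that iteration and none of them dominates $z$.*

This is Definition 3 of Clevenger et al. (2005), who implement it with a catalog of past mutations. They place no limit on the age of an entry. Figure 1 shows their Algorithm A with the pattern and factors fixed and the termination test removed.

> For $t=0,1,\dots$
>
> 1. Draw $P$ mutations independently and uniformly from $W_t\times D$, and evaluate their offspring.
> 2. Choose $W_{t+1}$ from $W_t$ and the offspring, and update the incumbents.
> 3. If an improving mutation was drawn, set $\Delta_{t+1}=\tau^a\Delta_t$.
> 4. Otherwise, if either incumbent is locally optimal, set $\Delta_{t+1}=\tau^{-b}\Delta_t$.
> 5. Otherwise set $\Delta_{t+1}=\Delta_t$.

Figure 1: Algorithm A. An iteration is *successful* if step 3 applies.

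**Assumption 1.** *$W_0$ contains a feasible and an infeasible point. Each $W_t$ has at most $\mu$ points and contains the best feasible and least infeasible points found so far. All populations lie in a compact set.*

A *stage* is a maximal run of iterations with the same step length. *Algorithm B* differs from Algorithm A only in its memory: an incumbent counts as locally optimal only if each of its $q$ mutations has been drawn in the current stage. Results refer to Algorithm A unless stated otherwise.

We write $\Delta_t=\Delta_0\tau^{\ell_t}$ and call $\ell_t$ the *level*. The history before the draws of iteration $t$ is $\mathcal F_t$. Set

$$p_k=\Big(1-\frac{k}{\mu q}\Big)^P,\qquad \kappa=\min_{g\ne0}\big|\{d\in D: g^Td<0\}\big|\ge1 .$$

An iteration misses $k$ given mutations with probability at most $p_k$, with equality if $|W_t|=\mu$.

**Definition 2.** *The parameters $(D,\tau,a,b,\mu,P)$ are* reliable *if the following holds for every problem with continuously differentiable $f$, every start, and every update rule satisfying Assumption 1. With probability one, $\{x_t\}$ has a limit point that is stationary for $f$ or lies on the boundary of the feasible region.*

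### 2.2 A Test Problem

All of our lower bounds use one problem. Let $n\ge2$, and choose $g_1$ attaining the minimum that defines $\kappa$. The vectors with a given sign pattern on $D$ form a relatively open rational cone, so we may take $g_1^Td\in\mathbf Z$ for all $d\in D$.

Choose $g_2$ not parallel to $g_1$ and not orthogonal to any $d\in D$. Scale it so that $|g_2^Td|>4|g_1^Td|$ for all $d\in D$. Extend $g_1,g_2$ to a basis, and put $\xi_i=g_i^Tx$. The problem is

$$\min\ f(x)=\xi_1^2+\sum_{i\ge2}\max[0,|\xi_i|-1]^2\quad\text{s.t.}\quad C_1(x)=-\frac{4\xi_1+\xi_2+10}{c_0}\le0,\tag{2}$$

where $c_0=\min\{(4g_1+g_2)^Td: d\in D,\ g_2^Td>0\}>0$. The bounds form any box whose interior contains $\{\|\xi\|_\infty\le7\}$. The objective is convex and has a Lipschitz gradient. Its minimum is zero, and every point with $f\le1$ is strictly feasible.

We use three convex regions:

- $R_x=\{\|\xi\|_\infty<1\}$ is feasible, and $f=\xi_1^2<1$ there.
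- $R_y=\{\|\xi-(-4,6,0,\dots,0)\|_\infty<\frac12\}$ is centered on the constraint boundary, and $f>1$ there.
- $R_z=\{\|\xi-(3,0,\dots,0)\|_\infty<\frac12\}$ is feasible, and $f>1$ there.

On this problem the population has exactly $\mu$ points. A new incumbent replaces the old one, and the other members stay. For $\mu=2$ this is the only possible update rule.

An iteration is *regular* if $x_t$, $y_t$ and the other members, together with all of their possible offspring, lie in $R_x$, $R_y$ and $R_z$ respectively. Write

$$s_t=g_1^Tx_t,\qquad v_t=C_1(y_t),$$

and let $K$ be an integer bounding $|g_1^Td|$ and $|\nabla C_1^Td|$ on $D$.

**Lemma 1.** *In a regular iteration, an incumbent can be improved only by its own mutations. Moreover:*

*(a) The mutation $(x_t,d)$ is improving if and only if $|s_t+\Delta_tg_1^Td|<|s_t|$. If $|s_t|\ge K\Delta_t$, and $s_t>0$ or $D=-D$, there are exactly $\kappa$ such mutations.*

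*(b) If $\Delta_t<v_t$, then $y_t$ has an improving mutation. Every improving mutation of $y_t$ lowers $v$ by between $\Delta_t$ and $K\Delta_t$. If $K\Delta_t<v_t$ and $D=-D$, there are $q/2$ of them.*

*(c) If $\Delta_t\ge v_t$, then no mutation of $y_t$ is improving, and no offspring of $y_t$ dominates it.*

*Proof.* The first claim and (a) follow from the description of the regions. On $R_y$ we have $\nabla f=2\xi_1g_1+2(\xi_2-1)g_2$ with $|\xi_1|<\xi_2-1$, so $\nabla f^Td$ has the sign of $g_2^Td$.

A direction with $g_2^Td<0$ increases $C_1$. A direction with $g_2^Td>0$ increases $f$ and satisfies $-K\le\nabla C_1^Td\le-1$, and the value $-1$ is attained. Such a direction is improving exactly when its offspring is still infeasible. This gives (b) and (c). □

**Lemma 2.** *There is $\eta>0$ with the following property. Suppose that $\Delta_0<\eta$, that $y_0$ is infeasible, and that the initial points are at distance less than $\eta$ from the centers of their regions. Then every iteration is regular, and the sum of $\Delta_t$ over successful iterations is finite. In particular, $x_t$ converges.*

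*Proof.* While the iterations are regular, $|s_t|$ and $v_t$ do not increase, and success requires $\Delta_t<\max(2|s_t|,v_t)$. Hence all step lengths are $O(\eta)$. The step lengths at which $y_t$ moves sum to at most $v_0$.

Consider a move of $x_t$ that changes $s$ by $j\Delta$ in absolute value, where $1\le j\le K$. It either lowers $|s|$ by $j\Delta$ or takes $|s|$ from above $j\Delta/2$ to below it. The second case occurs at most once for each pair $(j,\Delta)$, and the possible values of $\Delta$ form a geometric sequence. Thus the step lengths at which $x_t$ moves also sum to $O(\eta)$. For small $\eta$, regularity follows by induction. □

We call such a start *admissible*.

### 2.3 Related Convergence Results

The FEA derives from the filter pattern search of Audet and Dennis (2004), in which a poll about either incumbent can refine a common mesh. Audet (2004) constructed examples showing that the theory of unconstrained pattern search is tight. The negative examples of Clevenger et al. (2005) concern boundary points where the pattern lacks a suitable direction. In our examples the feasible incumbent has descent directions in the pattern, and it keeps taking them.

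The closest results concern probabilistic direct search, which has one incumbent and contracts after every failure. In our notation, Gratton et al. (2015) prove convergence when a good descent direction is polled with probability at least $b/(a+b)$. Lemma 4 below is their submartingale argument. Huang and Zhang (2026) prove that, under essentially the opposite condition, convergence fails with positive probability on convex functions. We follow them in bounding the distance traveled by $\sum_t\Delta_t$.

Their bound on this series uses the contraction after every failure, so it does not apply to Algorithm A. Here a step length that has not been fully polled may be much more likely to grow than to shrink. The level thus resembles a multi-excited random walk (Zerner, 2005), whose excitations are renewed whenever $y_t$ moves. Controlling this walk is the main task of Section 4. We know of no earlier form of the threshold for algorithms that require a complete poll, or of the accuracy law in Section 5.2.

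## 3 Sequences of Feasible Incumbents

For Algorithm A, the first lemma is contained in Theorems 1 and 4 of Clevenger et al. (2005). We repeat the lattice argument because we also need it for Algorithm B.

**Lemma 3.** *For Algorithms A and B, $\liminf\Delta_t=0$ with probability one.*

*Proof.* A new incumbent and its parent lie in a compact set, so $\Delta_t$ is bounded above. Suppose it is also bounded away from zero. Then it takes finitely many values, and all points lie in finitely many translates of a lattice. Hence only finitely many iterations succeed, and $x_t$ and $\Delta_t$ are eventually constant. With probability one each mutation of $x_t$ is drawn infinitely often, which forces another contraction. □

**Lemma 4.** *Let $p_k\le a/(a+b)$. The event that $\Delta_t\to0$ and that every sufficiently late iteration has at least $k$ improving mutations has probability zero.*

*Proof.* In an iteration with at least $k$ improving mutations,

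$$E[\ell_{t+1}-\ell_t\mid\mathcal F_t]\ge a(1-p_k)-bp_k\ge0 .$$

On the stated event, the martingale part of $\ell_t$ must therefore tend to $-\infty$. But a martingale with bounded increments almost surely either has a finite limit or is unbounded in both directions (Durrett, 2019, Section 4.3). □

**Definition 3.** *A direction $d\in D$ is* usable *at a feasible point $\hat x$ if there is $\epsilon>0$ such that, for all feasible $x$ within $\epsilon$ of $\hat x$,*

$$x+\Delta d\text{ is feasible and }f(x+\Delta d)\le f(x)-\epsilon\Delta\quad\text{for all }0<\Delta\le\epsilon.\tag{3}$$

Suppose that $f$ is continuously differentiable and $\hat x$ is interior. Then every $d$ with $\nabla f(\hat x)^Td<0$ is usable. A nonstationary interior point thus has at least $\kappa$ usable directions.

**Theorem 1.** *Let $1\le k\le q$ and $p_k\le a/(a+b)$. With probability one, some limit point of $\{x_t\}$ has fewer than $k$ usable directions.*

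*Proof.* Let $U_\epsilon$ be the set of feasible $x$ at which (3) holds for at least $k$ directions. Suppose that every limit point has at least $k$ usable directions. By compactness, there is a rational $\epsilon>0$ such that $x_t\in U_\epsilon$ for all large $t$. We show that, for fixed $\epsilon$, this event has probability zero.

If $x_t\in U_\epsilon$ and $\delta\le\Delta_t\le\epsilon$, then $f$ falls by at least $\epsilon\delta$ with conditional probability at least $1/(\mu q)$. Since $f(x_t)$ is bounded below, the conditional Borel–Cantelli lemma shows that there are finitely many such $t$ for each rational $\delta>0$.

For $\delta\le\epsilon\tau^{-a}$, an expansion cannot jump over $[\delta,\epsilon]$. Lemma 3 therefore gives $\Delta_t\to0$ on our event. All late iterations then have at least $k$ improving mutations, and Lemma 4 applies. □

Beyond Lemma 3, this proof makes no use of the test for local optimality. In Algorithm B that test removes the dependence on $P$.

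**Theorem 2.** *Let $b\le aq$. For every $P$ and $\mu$, with probability one the sequence $\{x_t\}$ of Algorithm B has a limit point with no usable direction.*

*Proof.* Since $a\ge1$, the incumbents are fixed during a stage. Suppose that a mutation of $x_t$ yields a better feasible point. Then $x_t$ is not locally optimal. The stage can end in a contraction only if all $q$ mutations of $y_t$ are drawn before this mutation of $x_t$.

These $q+1$ mutations are equally likely in every draw, so the probability of a contraction is at most $1/(q+1)$. The expected change of level over the stage is at least $(aq-b)/(q+1)\ge0$. Apply the argument of Lemma 4 to the levels of successive stages. The proof of Theorem 1 then goes through with $k=1$. □

## 4 Analysis Below the Threshold

In this section we consider problem (2) with an admissible start, and we assume that $p_\kappa>a/(a+b)$. Constants depend only on the problem and on the parameters in Definition 2. Replacing $\tau$ by a power, we may assume that $\gcd(a,b)=1$.

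Let $t_0$ be a finite stopping time with $s_{t_0}>0$. If $D=-D$, we also allow $s_{t_0}<0$. Define

$$B=\frac{|s_{t_0}|}{2K},\qquad T=\inf\{t\ge t_0:\Delta_{t_0}+\dots+\Delta_t>B\}.$$

For $t_0\le t<T$, the sign of $s_t$ is constant and $|s_t|-K\Delta_t\ge|s_{t_0}|/2$. Thus $x_t$ has exactly $\kappa$ improving mutations and is not locally optimal. Our goal is to show that $T=\infty$ is likely.

Call $t\in[t_0,T)$ *low* if $\Delta_t<v_t$ and *high* otherwise. A *phase* is a maximal run of high times. By Lemma 1(c), $y_t$ is constant during a phase. A level is *certified* at time $t$ if all $q$ offspring of $y_t$ at that step length were generated before iteration $t$. We need three facts about a phase.

First, at a certified level every unsuccessful iteration contracts the step. Let

$$\psi(\alpha)=(1-p_\kappa)\tau^{a\alpha}+p_\kappa\tau^{-b\alpha}.$$

Since $\psi(0)=1$ and $\psi'(0)<0$, there is $\theta\in(0,1]$ with $\psi<1$ on $(0,\theta]$. For $0<\alpha\le\theta$ and high $t$,

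$$E[\Delta_{t+1}^\alpha-\Delta_t^\alpha\mid\mathcal F_t]\le-(1-\psi(\alpha))\Delta_t^\alpha+\tau^{a\alpha}\Delta_t^\alpha\,\mathbf 1\{\ell_t\text{ uncertified}\}.\tag{4}$$

Second, an iteration at an uncertified level generates a missing offspring with probability at least $1/(\mu q)$. From any stopping time, the phase therefore spends at most $\mu q^2$ further iterations in expectation at a given level while that level is uncertified.

Third, we can steer the level. With probability $\pi=(\mu q)^{-P}$, all draws in an iteration equal a prescribed mutation. An *up move* prescribes an improving mutation of $x_t$. A *down move* prescribes the mutations of $y_t$ in turn until the step contracts, which takes at most $q$ iterations. Each move has probability at least $\pi^q$. Within a phase, a down move certifies the level that it leaves.

The next lemma shows that uncertified levels cannot carry the step length far upward. The idea is to certify a block of levels, which then acts as a barrier.

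**Lemma 5.** *There are constants $H\ge1$ and $\rho\in(0,1)$ such that, for a phase starting at time $\sigma$ and all integers $j\ge0$,*

$$\Pr(\text{the phase visits a level}\ge\ell_\sigma+j\mid\mathcal F_\sigma)\le(1-\rho)^{\lfloor j/H\rfloor}.$$

*Proof.* This is immediate if $a=0$, so let $a\ge1$. Choose an integer $M$ with

$$\tau^{M\theta}\ge2c_1,\qquad c_1=1+\frac{\tau^{a\theta}\mu q^2}{1-\tau^{-\theta}} .$$

Consider any stopping time in the phase, with level $\ell$ and step length $\Delta$. Every integer is a nonnegative integer combination of $a$ and $-b$. Hence there is a fixed finite sequence of moves that leaves each of $\ell+1,\dots,\ell+M$ by a down move and then returns to $\ell$. With probability at least a constant $2\rho>0$, the algorithm follows this sequence until it is complete or the phase ends.

If the sequence is completed, continue until the level exceeds $\ell+M$ or the phase ends. In the meantime only levels at most $\ell$ can be uncertified. By (4) and the second fact, the expected $\theta$-th power of the stopped step length is at most $c_1\Delta^\theta$. Markov's inequality shows that the level exceeds $\ell+M$ with probability at most $1/2$.

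Thus there is a constant $H_0$ such that, with probability at least $\rho$, the rest of the phase stays at or below $\ell+H_0$. Apply this at time $\sigma$, and again each time the current bound is exceeded. The overshoot is at most $a$, so the lemma holds with $H=H_0+a$. □

Fix $\beta\in(0,\theta]$ with $\tau^{\beta H}(1-\rho)<1$.

**Lemma 6.** *There is a constant $c_2$ such that a phase starting at time $\sigma$ satisfies*

$$E\Big[\sum_{t\text{ in the phase}}\Delta_t^\beta\Bigm|\mathcal F_\sigma\Big]\le c_2\Delta_\sigma^\beta .$$

*Proof.* Sum (4) with $\alpha=\beta$ over the phase truncated at a finite time, and let that time tend to infinity. Apply the second fact at the first visit to each level. The expectation in the lemma is then at most

$$\frac{\Delta_\sigma^\beta}{1-\psi(\beta)}\Big(1+\tau^{a\beta}\mu q^2\sum_{j\in\mathbf Z}\tau^{j\beta}\Pr(\text{the phase visits }\ell_\sigma+j\mid\mathcal F_\sigma)\Big).$$

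The terms with $j\le0$ are bounded by a convergent geometric series. By Lemma 5 and the choice of $\beta$, so are the others. □

**Theorem 3.** *Consider problem (2) with an admissible start, and let $p_\kappa>a/(a+b)$. There are constants $c,\beta>0$ such that, for $t_0$ as above,*

$$\Pr\Big(\lim_t|s_t|<\tfrac12|s_{t_0}|\Bigm|\mathcal F_{t_0}\Big)\le c\Big(\frac{\max(\Delta_{t_0},v_{t_0})}{|s_{t_0}|}\Big)^\beta .$$

*Proof.* It suffices to bound the probability that $T<\infty$. All expectations are conditional on $\mathcal F_{t_0}$.

At a low time, $v$ falls by at least $\Delta_t$ with probability at least $1/(\mu q)$. Since $v$ never increases and $v^\beta$ is concave, telescoping gives

$$E\sum_{t\text{ low}}\Delta_t\le\mu q\,v_{t_0},\qquad E\sum_{t\text{ low}}\Delta_tv_t^{\beta-1}\le\frac{\mu q}{\beta}\,v_{t_0}^\beta.\tag{5}$$

If a phase starts at $\sigma>t_0$, then $t=\sigma-1$ is low, and

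$$\tau^a\Delta_t\ge\Delta_\sigma\ge v_\sigma\ge v_t-K\Delta_t .$$

Thus $v_t\le(\tau^a+K)\Delta_t$, and so $\Delta_\sigma^\beta=O(\Delta_tv_t^{\beta-1})$. Lemma 6 and the second bound in (5) give

$$E\sum_{t\text{ high}}\Delta_t^\beta=O(\Delta_{t_0}^\beta+v_{t_0}^\beta).$$

By the subadditivity of $z\mapsto z^\beta$ and Jensen's inequality,

$$E\Big(\sum_{t_0\le t<T}\Delta_t\Big)^\beta\le\Big(E\sum_{t\text{ low}}\Delta_t\Big)^\beta+E\sum_{t\text{ high}}\Delta_t^\beta=O\big(\max(\Delta_{t_0},v_{t_0})^\beta\big).$$

If $\Delta_{t_0}>B$, the theorem is trivial for $c\ge2K$. Otherwise $T<\infty$ implies $\sum_{t_0\le t<T}\Delta_t>B/(1+\tau^a)$, because $\Delta_T\le\tau^a\Delta_{T-1}$. Markov's inequality completes the proof. □

**Corollary 1.** *For $n\ge2$, the parameters of Algorithm A are reliable if and only if (1) holds. If (1) fails, then for each $\delta>0$ there are a step length $\Delta_0$ and an open set of initial populations for problem (2) with the following property. With probability at least $1-\delta$, $x_t$ converges to a strictly feasible point $\hat x$ with $\nabla f(\hat x)\ne0$ and $f(\hat x)\ge f(x_0)/4$.*

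*Proof.* Sufficiency is Theorem 1 with $k=\kappa$. For the rest, take admissible starts with $s_0>0$ and $\max(\Delta_0,v_0)/s_0$ small. Apply Lemma 2 and Theorem 3 with $t_0=0$. □

This is consistent with the theorems of Clevenger et al. (2005). In these runs the refining subsequence that they guarantee is supplied by $y_t$. Its limit is a boundary point whose objective value is worse than $f(x_0)$.

## 5 Convergence Examples

The first example shows that failure can be certain, with no assumption that $\Delta_0$ is small relative to $s_0$. The second measures the error when steps are never expanded. Two supporting lemmas are proved in Appendix A.

### 5.1 Example I

**Theorem 4.** *Let $D=-D$ and $p_{q/2}<a/(a+b)<p_\kappa$. Consider problem (2) with any admissible start for which $s_0/\Delta_0$ is irrational. With probability one, $x_t$ converges to a strictly feasible nonstationary point.*

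For the coordinate directions we have $q=2n$ and $\kappa=1$. With $\mu=2$ and $a=b$, the hypothesis reads $(3/4)^P<1/2<(1-\frac1{4n})^P$. This holds whenever $3\le P\le2n$.

*Proof.* Since $s_t\in s_0+\Delta_0\mathbf Q$, we always have $s_t\ne0$. By Lemma 2 the increases of $\Delta_t$ have a finite sum, so Lemma 3 gives $\Delta_t\to0$.

Call $t$ *lagging* if $v_t>K\Delta_t$. By Lemma 1(b) and Lemma 4 with $k=q/2$, almost surely infinitely many $t$ are not lagging. At every such time, Lemma 8 bounds $\Pr(\lim_j|s_j|>0\mid\mathcal F_t)$ below by a positive constant. By Lévy's zero–one law, these conditional probabilities converge almost surely to the indicator of the event. The event therefore has probability one. □

### 5.2 Example II

Now let $a=0$ and $b=1$. Condition (1) fails for every $P$, but the error decreases very quickly as $P$ grows. We fix the problem, the start and the other parameters, and let $P\to\infty$. Constants are now independent of $P$. Put

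$$\lambda_k=-\ln\Big(1-\frac k{\mu q}\Big),\qquad\Gamma_k=\frac{\lambda_k^2}{2\ln\tau},\qquad J_k=\Big\lceil\frac{\lambda_kP}{\ln\tau}\Big\rceil .$$

One premature contraction does little harm, since the incumbent usually catches up in the next stage. It takes about $J_\kappa$ of them in a row to leave the incumbent behind, and each makes the next more likely.

**Lemma 7.** *Let $r_t\ge0$ be adapted and nonincreasing, with $r_0\le K_0\Delta_0$ for some $K_0\ge1$. Suppose that whenever $r_t>K_0\Delta_t$ there are $k$ improving mutations, each of which lowers $r$ by at least $\Delta_t$ if it is drawn. Call a stage of step length $\Delta$* bad *if it ends with $r>K_0\Delta$. The probability that the first $N$ stages include $J_k$ consecutive bad stages is at most $N\exp(-\Gamma_kP^2+O(P))$.*

*Proof.* A maximal run of bad stages begins with the initial stage or follows a stage that is not bad. Its $i$-th stage therefore begins with $r\le\tau^iK_0\Delta$, where $\Delta$ is the step length of that stage.

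A stage ends with an unsuccessful iteration. For this stage to be bad, one of its first $\lfloor\tau^iK_0\rfloor$ iterations must thus miss all $k$ mutations while $r>K_0\Delta$. This has conditional probability at most $\tau^iK_0e^{-\lambda_kP}$. There are at most $N$ places for the run to begin, and

$$\prod_{i=1}^{J_k}\tau^iK_0e^{-\lambda_kP}=\exp\Big(\tfrac12J_k^2\ln\tau-J_k\lambda_kP+O(P)\Big)=\exp(-\Gamma_kP^2+O(P)).\qquad\square$$

**Theorem 5.** *Let $a=0$, $b=1$ and $\Gamma=\Gamma_\kappa$. Let $f^*$ be the optimal value, and put $G=\lim_tf(x_t)-f^*$.*

*(a) Suppose that $\nabla f$ is Lipschitz and that the set $S$ of feasible points with $f\le f(x_0)$ lies in the interior of the feasible region. Suppose also that $\|\nabla f\|\ge c_3\sqrt{f-f^*}$ on $S$ for some $c_3>0$. Then for every $\epsilon>0$,*

$$\Pr\Big(G\le\exp\big(-e^{(\Gamma-\epsilon)P^2}\big)\Big)\to1\quad\text{as }P\to\infty .$$

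*(b) Suppose that $D=-D$ and that $\tau$ is an integer. Consider problem (2) with an admissible start such that $s_0=\Delta_0/(\tau+1)$ and $v_0\le\Delta_0$. Then the hypotheses of (a) hold, and*

$$P^{-2}\ln\ln(1/G)\to\Gamma\quad\text{in probability.}$$

*Proof.* (a) The $\kappa$-th largest of the numbers $-g^Td$, $d\in D$, is a positive continuous function of the unit vector $g$. Let $c_4>0$ be its minimum, and put $e_t=\sqrt{f(x_t)-f^*}$.

Suppose that $e_t/\Delta_t$ exceeds a sufficiently large constant. Since $e_t\le e_0$ and $S$ is compact, all offspring of $x_t$ are then feasible. By the Lipschitz condition, at least $\kappa$ of them lower $f$ by $c_4\Delta_t\|\nabla f(x_t)\|/2$ or more. Each of these lowers $e_t$ by at least $c_3c_4\Delta_t/4$. Thus Lemma 7 applies with $r_t=4e_t/(c_3c_4)$, $k=\kappa$ and a suitable $K_0$.

We may assume that $\epsilon<\Gamma$. Take $N=\lceil e^{(\Gamma-\epsilon/2)P^2}\rceil$. With probability tending to one, one of the last $J_\kappa$ of the first $N$ stages is not bad. Then $\lim r_t\le K_0\Delta_0\tau^{J_\kappa-N}$, which implies the claim.

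(b) In the coordinates $\xi$, the squared norm of the gradient of $f$ is $4f$. Together with Section 2.2, this shows that (a) applies. It remains to bound $G$ from below.

A nonzero vector orthogonal to some $d\in D$ has a negative inner product with at most $q/2-1$ directions. Hence $\kappa<q/2$ and $\Gamma<\Gamma_{q/2}$. Fix $\epsilon>0$ with $\Gamma+\epsilon<\Gamma_{q/2}$, and let $N=\lceil e^{(\Gamma+\epsilon)P^2}\rceil$.

Call a stage of step length $\Delta$ *eligible* if it begins with $v\le\tau K\Delta$. Apply Lemma 7 with $r_t=v_t$, $K_0=K$ and $k=q/2$. A stage that follows one that is not bad is eligible. With probability tending to one, every $J_{q/2}+1$ consecutive stages among the first $N$ therefore include an eligible one.

Lemma 9 defines an *attempt*, which starts at an eligible stage and is decided within $2J_\kappa+1$ stages. It succeeds with conditional probability at least $\exp(-\Gamma P^2-O(P\ln P))$. Start an attempt at the initial stage, and after each failure start another at the next eligible stage. The first $N$ stages leave room for $\Omega(N/P)$ attempts, so one succeeds with probability tending to one.

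Apply the last assertion of Lemma 9 to the first successful attempt. With probability tending to one,

$$G\ge\Big(\frac{\Delta_0\tau^{-N}}{2(\tau+1)}\Big)^2 .$$

Since $\epsilon$ can be arbitrarily small, this proves (b). □

Under the assumptions of (b), the number of offspring needed to reach an error $\delta$ with high probability is therefore $(1+o(1))\sqrt{\Gamma^{-1}\ln\ln(1/\delta)}$ as $\delta\to0$.

## 6 Discussion

The convergence theory of FEAs gives interior stationarity for the best feasible point exactly when (1) holds. A richer pattern helps only through the ratio $\kappa/q$, which is at most $1/2$. For instance, when $a=b$ and $n\ge2$, no pattern is reliable with one or two offspring.

A catalog of failed mutations may seem to be a harmless way to save evaluations. With two incumbents, however, it lets one old poll about $y_t$ justify many contractions. Theorem 2 suggests expanding the step after each success and requiring fresh draws in every stage. Function values can still be cached, as long as only the draws of the current stage count toward local optimality.

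Our lower bounds with $a\ge1$ depend on Definition 1 as it is stated, with no limit on the age of a generated point. When $a=0$, no step length is revisited. The proofs of Theorems 3 and 5 then also apply to Algorithm B, with certification based on the draws of the current stage. Erasing the memory is thus no remedy without expansion.

The results assume independent draws, so they do not cover the complete polling used in the examples of Clevenger et al. (2005). For $\mu>2$, necessity in Corollary 1 is a worst case over update rules, and a particular rule such as truncation selection may need fewer offspring. We have not determined whether $\Gamma$ is optimal for asymmetric patterns or noninteger $\tau$.

## A Analysis of the Examples

**Lemma 8.** *Under the hypotheses of Theorem 4, there is a constant $\rho'>0$ such that $\Pr(\lim_j|s_j|>0\mid\mathcal F_t)\ge\rho'$ whenever $t$ is not lagging.*

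*Proof.* Let $\delta=|s_t|$, and let $u\ge t$ be the first time with $\Delta_u<2\delta$. It is finite by Lemma 3, and $s_u=s_t$ by Lemma 1(a). We first show that, for a large constant $\Lambda\ge2K$,

$$\Pr(v_u>\Lambda\delta\mid\mathcal F_t)\le\tfrac12.\tag{6}$$

If $v_u>\Lambda\delta$, then $u$ is lagging. It belongs to a maximal run of lagging times that begins at some $\sigma>t$ with $v_\sigma>\Lambda\delta$. At the start of any such run,

$$\Delta_\sigma\ge\tau^{-b}\Delta_{\sigma-1}\ge c_5v_\sigma,\qquad c_5=\tau^{-b}/K .$$

Since $p_{q/2}<a/(a+b)$, there is $\gamma>0$ with $(1-p_{q/2})\tau^{-a\gamma}+p_{q/2}\tau^{b\gamma}\le1$. Hence $\Delta^{-\gamma}$ is a supermartingale during the run. The run reaches a step length below $2\delta$ with conditional probability at most $(2\delta/(c_5v_\sigma))^\gamma$.

If $V<v_\sigma\le2V$, the first iteration of the run lowers $v$ by at least $c_5V$ with probability at least $1/(\mu q)$. The expected number of runs that begin with $v$ in this range is therefore at most $2\mu q/c_5$. Summing over $V=2^i\Lambda\delta$, $i\ge0$, bounds the probability in (6) by $O(\Lambda^{-\gamma})$. This proves (6).

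Now suppose that $v_u\le\Lambda\delta$. Either $u=t$ or $\Delta_u\ge2\delta\tau^{-b}$, and in both cases $v_u/\Delta_u\le\Lambda\tau^b$. Fix a small constant $\epsilon>0$. Until $\Delta<\epsilon\delta$, prescribe an improving mutation of the infeasible incumbent when $\Delta<v$, and a down move otherwise.

Under this prescription the feasible incumbent does not move, and $v/\Delta$ never exceeds $\Lambda\tau^b$. There are at most $\Lambda/\epsilon$ improvements, and hence a bounded number of down moves. The prescription is thus followed with probability at least a positive constant.

At its end, $\max(\Delta,v)\le\Lambda\tau^b\epsilon\delta$. For small enough $\epsilon$, Theorem 3 gives $\lim_j|s_j|\ge\delta/2$ with conditional probability at least $1/2$. □

**Lemma 9.** *Under the hypotheses of Theorem 5(b), condition on the history at the beginning of an eligible stage of step length $\Delta$. There is an event, called a successful attempt, that is determined by this stage and the next $2J_\kappa$ stages and has probability at least $\exp(-\Gamma P^2-O(P\ln P))$. Given any history ending in this event,*

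$$\lim_t|s_t|\ge\frac{\Delta}{2(\tau+1)}$$

*with probability $1-o(1)$. Both estimates are uniform over histories.*

*Proof.* Write $J=J_\kappa$ and $p=p_\kappa$, and let $s$ be the current value of $s_t$. If $\Delta=\Delta_0\tau^{-j}$, then

$$\frac s\Delta\in\frac{\tau^j}{\tau+1}+\mathbf Z=\frac{(-1)^j}{\tau+1}+\mathbf Z .$$

Thus $|s|\ge\Delta/(\tau+1)$.

Number the stages $i=0,1,\dots$ from the present one, so that stage $i$ has step length $\Delta\tau^{-i}$. Put $n_i=\lfloor\tau^i/i^2\rfloor$. Choose a constant $i_0\ge1$ such that $n_i\ge2\tau$ for all $i\ge i_0$ and

$$K\sum_{i\ge i_0}i^{-2}\le\frac1{2(\tau+1)} .$$

A stage $i<i_0$ *passes* if the feasible incumbent does not move and the stage ends with $v\le\Delta\tau^{-i}$. A stage $i\ge i_0$ passes if it has at most $n_i$ iterations. The attempt is successful if stages $0,\dots,2J$ all pass. If every stage passes, then $s_t$ changes by at most $|s|/2$ in total, which gives the stated bound on its limit.

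We can make each stage $i<i_0$ pass by prescribing at most $\tau K$ improving mutations of the infeasible incumbent, followed by a down move. These stages therefore all pass with probability at least $e^{-O(P)}$.

Let $i\ge i_0$, and suppose that all earlier stages have passed. During the first $n_i$ iterations of stage $i$ we have $|s_t|\ge K\Delta_t$, by the choice of $i_0$. So $x_t$ has exactly $\kappa$ improving mutations and is not locally optimal. A contraction then requires $y_t$ to be locally optimal. By Lemma 1(b) this forces $v_t\le\Delta_t$, since an improving offspring would have replaced $y_t$ when it was generated.

By induction, stage $i$ begins with $v_t\le\tau\Delta_t$. Fewer than $\tau$ improvements bring $v_t$ to at most $\Delta_t$, and until then each iteration provides one with probability at least $1/(\mu q)$. After that, the stage ends in any iteration that misses the $\kappa$ improving mutations and draws all $q$ mutations of $y_t$. For large $P$ this has probability at least $p/2$.

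It follows that stage $i$ passes with conditional probability at least

$$(\mu q)^{-\tau}\big(1-(1-p/2)^{n_i/2}\big)\ge c_6\,i^{-2}\min(1,\tau^ip)\tag{7}$$

for a constant $c_6>0$. The product of the bounds (7) over $i_0\le i\le2J$ is at least

$$e^{-O(P\ln P)}\prod_{i=0}^{J-1}\tau^ip=\exp(-\Gamma P^2-O(P\ln P)).$$

This proves the first assertion.

The length of stage $i$, truncated at $n_i$, has expectation at most $\tau\mu q+2/p$. By Markov's inequality the stage fails to pass with probability $O(i^2\tau^{-i}/p)$. Since $1/p\le\tau^J$, the sum of these bounds over $i>2J$ tends to zero. This proves the second assertion. □
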